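\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\Oh}{\mathcal O}
\newcommand{\Hh}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ee}{\mathbf e}
\newcommand{\mm}{\mathbf m}
\newcommand{\nn}{\mathbf n}
\newcommand{\vv}{\mathbf v}

\begin{document}

\title{Sharp asymptotics of second-order plus first-order primal-dual dynamical systems with vanishing damping: a closed range criterion and persistent oscillation of the multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Tikhonov regularized second-order plus first-order primal-dual dynamical system of Zhu, Hu, and Fang for minimizing a convex function subject to $Ax=b$ in Hilbert spaces. They asked whether, for damping $\alpha/t$ with $\alpha>3$, their $\Oh(1/t^2)$ rates improve to $o(1/t^2)$ and the primal-dual trajectory converges weakly. We answer both questions for every bounded operator $A$. The primal trajectory and an explicitly corrected multiplier always converge weakly. The primal-dual gap is $o(1/t^2)$ for all objectives and trajectories if and only if $A$ has closed range. Weak convergence of the multiplier itself, and $o(1/t^2)$ rates for the feasibility violation and the objective residual, are each guaranteed only when $A=0$. In finite dimension the failure is typical. For every infinitely differentiable convex objective, every $A\ne0$ and almost every initial condition, the multiplier oscillates forever and the feasibility violation has exact order $1/t^2$. This holds for slowly as well as rapidly vanishing power-law regularization.
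\end{abstract}

\noindent\textbf{AMS classification.} 34D05; 34E15; 37N40; 46N10; 90C25.

\section{Introduction}

Let $A:\X\to\Y$ be a bounded linear operator between real Hilbert spaces, let $b\in\Y$, and let $f:\X\to\R$ be a convex function with Lipschitz continuous gradient. This paper deals with the long-time behavior of an accelerated dynamical method for the problem
\begin{equation}\label{P}
\min_{x\in\X}\ f(x),\quad\text{s.t. } Ax=b .
\end{equation}

In the absence of constraints, the reference model is the system
\[
\text{(AVD)}_\alpha\qquad \ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla f(x(t))=0
\]
of Su, Boyd, and Cand\`es \cite{SBC}, whose objective residual is $\Oh(1/t^2)$ for $\alpha\ge3$. For $\alpha>3$, its trajectories converge weakly \cite{ACPR} and the rate becomes $o(1/t^2)$ \cite{May}. Attouch, Chbani, and Riahi \cite{ACR} showed that both properties survive the addition of a Tikhonov term $\epsilon(t)x(t)$ satisfying
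\begin{equation}\label{fast}
\int_{t_0}^{+\infty}t\epsilon(t)\,dt<+\infty .
\end{equation}
Convergence at the critical value $\alpha=3$ was settled recently; see \cite{JR,BFN}.

For the problem \eqref{P}, Zeng, Lei, and Chen \cite{ZLC} and Bo\c t and Nguyen \cite{BN} studied the system
\[
\text{(PD-AVD)}\qquad
\begin{cases}
\ddot x+\frac{\alpha}{t}\dot x=-\nabla f(x)-A^*(\lambda+\theta t\dot\lambda)-\rho A^*(Ax-b),\\
\ddot\lambda+\frac{\alpha}{t}\dot\lambda=A(x+\theta t\dot x)-b .
\end{cases}
\]
In the range $\frac1{\alpha-1}<\theta<\frac12$, weak convergence of the primal-dual trajectory was proved in \cite{BN}, and $o(1/t^2)$ rates were obtained by He, Huang, Xiao, and Fang \cite{HHXF}. He, Hu, and Fang \cite{HHF} found that a first-order dual equation suffices for the $\Oh(1/t^2)$ rates. Zhu, Hu, and Fang \cite{ZHF} then introduced the Tikhonov regularized system
\begin{equation}\label{sys}
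\begin{cases}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)=-\nabla f(x(t))-A^*\lambda(t)-\rho A^*(Ax(t)-b)-\epsilon(t)x(t),\\[2pt]
\dot\lambda(t)=t\Big(A\big(x(t)+\frac{t}{\alpha-1}\dot x(t)\big)-b\Big),
\end{cases}
\end{equation}
where $t\ge t_0>0$, $\rho\ge0$, and $\epsilon$ is nonnegative, nonincreasing and of class $\mathcal C^1$. Under \eqref{fast} they proved $\Oh(1/t^2)$ rates for the primal-dual gap, the objective residual and the feasibility violation. In \cite[Remark 1]{ZHF} they raised two questions for $\alpha>3$.
\begin{itemize}
\item[(Q1)] Are these three quantities in fact $o(1/t^2)$?
\item[(Q2)] Does $(x(t),\lambda(t))$ converge weakly to a primal-dual solution?
\end{itemize}
More general mixed-order systems were studied in \cite{LHHX}. The closest positive result is due to Li and Xiao \cite{LX}. They obtain $o(1/t^2)$ rates and convergence of the multiplier in finite dimension, for a system with implicit Hessian damping whose extrapolation coefficient is strictly larger than $\frac t{\alpha-1}$. That strict inequality excludes \eqref{sys}.

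A scalar example with $f=0$ already shows that the multiplier in \eqref{sys} can oscillate (Section \ref{sec:ex}). It says nothing about the gap, which vanishes identically there. It also leaves open whether a curved objective removes the oscillation, as strict convexity or augmentation does for first-order saddle flows (see \cite{HOBD}). We determine exactly which parts of (Q1) and (Q2) hold for a given operator, and we show that the oscillation is typical.

Fix $\alpha>3$, $\rho\ge0$ and $\epsilon$ satisfying \eqref{fast}. We say that $A$ \emph{guarantees} a property if it holds along every trajectory of \eqref{sys}, for all $f$ and $b$ such that \eqref{P} has a primal-dual solution. Our main results are the following.
\begin{itemize}
\item[(a)] Every $A$ guarantees that $\big(x(t),\ \lambda(t)-\frac{t^2}{\alpha-1}(Ax(t)-b)\big)$ converges weakly to a primal-dual solution (Theorem \ref{th:weak}).
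\item[(b)] $A$ guarantees an $o(1/t^2)$ primal-dual gap \emph{if and only if its range is closed} (Theorems \ref{th:closed} and \ref{th:nonclosed}). Thus the little-$o$ improvement known for $\text{(AVD)}_\alpha$ can be destroyed by any ill-posed linear constraint, however large $\alpha$ is.
\item[(c)] Each of the following is guaranteed \emph{if and only if $A=0$}: weak convergence of $\lambda(t)$, an $o(1/t^2)$ feasibility violation, an $o(1/t^2)$ objective residual (Theorems \ref{th:closed} and \ref{th:echo}).
\item[(d)] In finite dimension, let $A\neq0$, let $f$ be of class $\mathcal C^\infty$, and let $\epsilon(t)=c/t^r$ with $c\ge0$ and $0<r\ne2$, so that \eqref{fast} is no longer required. Then for \emph{almost every} initial condition $\lambda(t)$ does not converge, and the feasibility violation has exact order $1/t^2$ (Theorem \ref{th:generic}).
\end{itemize}
The main work lies in the necessity part of (b) and in (d). For (b) we build an objective that passes a fixed amount of energy through infinitely many singular directions of $A$. For (d) we show that the convergent trajectories occupy a set that shrinks faster than any power of $t$, whereas the flow contracts volume only polynomially.

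The paper is arranged as follows. Section \ref{sec:pre} collects preliminary results. Section \ref{sec:pos} contains the positive statements. Section \ref{sec:gap} treats the gap for operators with non-closed range, and Section \ref{sec:dual} treats the multiplier. Section \ref{sec:ex} gives examples.

\section{Preliminary results}\label{sec:pre}

Throughout, $\alpha>3$, and we write
\[
a=\alpha-1>2,\qquad \kappa=a/2>1 .
\]
The primal-dual solution set
\[
\Omega=\{(x^*,\lambda^*):\ Ax^*=b,\ \nabla f(x^*)+A^*\lambda^*=0\}
\]
is assumed to be nonempty. It is a product $S\times D$, where $S$ is the solution set of \eqref{P} and $D$ is a translate of $\ker A^*$. The primal-dual gap of the augmented Lagrangian is
\[
F(x)=f(x)-f(x^*)+\ip{\lambda^*}{Ax-b}+\frac\rho2\|Ax-b\|^2 ,
\]
and does not depend on the choice of $(x^*,\lambda^*)\in\Omega$. The function $F$ is convex and nonnegative, vanishes on $S$, and has a Lipschitz gradient. The standard inequalities for such functions give
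\begin{equation}\label{coco}
F(x)\le\ip{\nabla F(x)}{x-x^*},\qquad \|\nabla F(x)\|^2+\|\nabla f(x)-\nabla f(x^*)\|^2\le CF(x).
\end{equation}
We write $A=V|A|$ for the polar decomposition. Recall that $\ran A$ fails to be closed exactly when $0$ is an accumulation point of the spectrum of $|A|$.

The vector field of \eqref{sys} is globally Lipschitz in the state, locally uniformly in $t$. Hence Cauchy data imposed at any time determine a unique solution on $[t_0,+\infty)$.

\begin{lemma}[{\cite[Theorem 3.2 and Lemma 3.3]{ZHF}}]\label{lem:ZHF}
Along any trajectory of \eqref{sys}, the function
\[
\mathcal E(t)=t^2F(x)+\frac{t^2\epsilon(t)}2\|x\|^2+\frac12\|a(x-x^*)+t\dot x\|^2+\frac a2\|\lambda-\lambda^*\|^2
\]
satisfies $\dot{\mathcal E}(t)\le\frac a2\|x^*\|^2t\epsilon(t)$. If \eqref{fast} holds, then $x$, $\lambda$, $t\dot x$, $t^2F(x)$ and $t^2(Ax-b)$ are bounded.
\end{lemma}

Since $\epsilon$ is nonincreasing, \eqref{fast} also implies $\epsilon(t)=o(1/t^2)$.

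We shall often use the variables
\[
s=\frac{t^2}{2\sqrt a},\qquad z=x+\frac ta\dot x,\qquad \ell=\frac{\lambda-\lambda^*}{\sqrt a},\qquad
\mu=\lambda-\frac{t^2}{a}(Ax-b),
\]
and we call $\mu$ the \emph{corrected multiplier}. A function keeps its name when regarded as a function of $s$, so that \eqref{fast} reads $\int^{+\infty}\epsilon\,ds<+\infty$. With primes denoting $d/ds$, the system \eqref{sys} becomes
\begin{equation}\label{syss}
x'=\frac\kappa s(z-x),\qquad z'=-A^*\ell-\frac{\nabla F(x)+\epsilon x}{\sqrt a},\qquad \ell'=Az-b .
\end{equation}
Moreover,
\begin{equation}\label{mu}
\mu'=\frac{\kappa-1}{s}(\lambda-\mu),\qquad Ax-b=\frac{\sqrt a}{2s}(\lambda-\mu).
\end{equation}
The energy
\[
\Hh=\frac{s}{\kappa\sqrt a}F(x)+\frac12\|z-x^*\|^2+\frac12\|\ell\|^2
\]
satisfies
\begin{equation}\label{Hprime}
\begin{split}
\sqrt a\,\Hh'&=\frac1\kappa F(x)-\ip{\nabla F(x)}{x-x^*}-\epsilon\ip{x}{z-x^*}\\
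&\le-\Big(1-\frac1\kappa\Big)\ip{\nabla F(x)}{x-x^*}-\epsilon\ip{x}{z-x^*}.
\end{split}
\end{equation}

\begin{lemma}\label{lem:avg}
Let $k>0$ and $v'=\frac ks(g-v)$ for $s\ge s_0>0$, where $g$ is continuous. Then $v(s)$ lies in the closed convex hull of $v(s_0)$ and $g([s_0,s])$. If $g$ has a limit, then $v$ has the same limit. If $g=\Oh(s^{-\nu})$ with $0<\nu<k$, then $v=\Oh(s^{-\nu})$.
\end{lemma}

\begin{proof}
All three claims follow from $v(s)=(s_0/s)^kv(s_0)+ks^{-k}\int_{s_0}^s u^{k-1}g(u)\,du$.
\end{proof}

In particular, $x$ is an average of $z$, and $\mu$ is an average of $\lambda$.

\begin{lemma}\label{lem:mu}
If $\|\nabla F(x)+\epsilon x\|+\|z\|/s=\Oh(s^{-\nu})$ with $0<\nu<\kappa-1$, then $A^*(\mu-\lambda^*)=\Oh(s^{-\nu})$.
\end{lemma}

\begin{proof}
Put $v=A^*(\mu-\lambda^*)+(\kappa-1)\sqrt a\,z/s$. By \eqref{syss} and \eqref{mu},
\[
v'=\frac{\kappa-1}{s}\Big((\kappa-2)\sqrt a\,\frac zs-\nabla F(x)-\epsilon x-v\Big),
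\]
and Lemma \ref{lem:avg} applies.
\end{proof}

\begin{lemma}\label{lem:bounds}
Let $b=0$ and $(x^*,\lambda^*)=(0,0)\in\Omega$. Suppose that $\int_{s_0}^{+\infty}\epsilon\,ds\le\frac14$, and that $\|x(s_0)\|$, $\|\mu(s_0)\|$ and $\Hh(s_0)$ are at most $1$. Then, for $s\ge s_0$,
\[
\|x\|,\ \|z\|,\ \|\ell\|\le2,\qquad \|Ax\|\le 2a/s .
\]
\end{lemma}

\begin{proof}
As long as $\|z\|\le2$, Lemma \ref{lem:avg} gives $\|x\|\le2$, and \eqref{Hprime} gives $\Hh\le1+a^{-1/2}<2$. Hence $\|z\|$ and $\|\ell\|$ never reach $2$. Then $\|\lambda\|\le2\sqrt a$, so $\|\mu\|\le2\sqrt a$, and \eqref{mu} gives the last bound.
\end{proof}

\section{Weak convergence and improved rates of the trajectories}\label{sec:pos}

We begin with the part of (Q2) that holds for every operator.

\begin{theorem}\label{th:weak}
Assume \eqref{fast}. Along every trajectory of \eqref{sys}, $x(t)$ converges weakly to a point of $S$, and $\mu(t)$ converges weakly to the projection of $\lambda(t_0)$ onto $D$. If $\ran A$ is closed, then $\mu(t)$ converges strongly.
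\end{theorem}

\begin{proof}
By Lemma \ref{lem:ZHF} and \eqref{Hprime}, $\Hh'\le C\epsilon$, so $\Hh$ has a limit for every reference pair in $\Omega$. Subtract the energies belonging to $(x^*,\lambda^*)$ and $(\bar x^*,\lambda^*)$. It follows that $\ip{z}{x^*-\bar x^*}$ converges for all $x^*,\bar x^*\in S$, and by Lemma \ref{lem:avg} so does $\ip{x}{x^*-\bar x^*}$. Since $F(x)\to0$ and $Ax\to b$, all weak cluster points of the bounded trajectory $x$ lie in $S$. Taking two of them as $x^*$ and $\bar x^*$ shows that they coincide.

Let $\lambda^*$ be the projection of $\lambda(t_0)$ onto $D$. Since $b\in\ran A$, both $\lambda-\lambda^*$ and $\mu-\lambda^*$ stay in $(\ker A^*)^\perp$. The latter is bounded, and $A^*(\mu-\lambda^*)\to0$ by \eqref{coco} and Lemma \ref{lem:mu}. Hence $\mu\rightharpoonup\lambda^*$. If $\ran A$ is closed, then $A^*$ is bounded below on $(\ker A^*)^\perp$, and the convergence is strong.
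\end{proof}

\begin{remark}
Subtracting two energies and then averaging is the argument used for $\text{(AVD)}_3$ and for Nesterov's method in \cite{JR,BFN}.
\end{remark}

\begin{theorem}\label{th:closed}
Assume \eqref{fast}, and let $\ran A$ be closed. Along every trajectory of \eqref{sys},
\[
F(x(t))=o(1/t^2),\qquad \|\nabla f(x(t))-\nabla f(x^*)\|=o(1/t).
\]
\end{theorem}

\begin{proof}
Let $P$ be the orthogonal projection onto $\ker A$. Put $u=P(x-x^*)$ and $\bar x=x^*+u$. Since the range is closed, $\|x-\bar x\|\le C\|Ax-b\|=\Oh(t^{-2})$. As $\nabla F(x)=\Oh(t^{-1})$, we get
\begin{equation}\label{compare}
F(\bar x)=F(x)+\Oh(t^{-3}),\qquad \ip{\nabla F(x)}{u}=\ip{\nabla F(x)}{x-x^*}+\Oh(t^{-3}).
\end{equation}
Integration of \eqref{Hprime} gives $\int^{+\infty} t\ip{\nabla F(x)}{x-x^*}\,dt<+\infty$. Hence $tF(\bar x)$ and $t\ip{\nabla F(x)}{u}$ are integrable.

Projecting \eqref{sys} eliminates the multiplier:
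\[
\ddot u+\frac\alpha t\dot u=-P(\nabla F(x)+\epsilon x)=-P\nabla F(\bar x)+\Oh(t^{-2}).
\]
Therefore
\[
\frac d{dt}\Big(t\ip{u}{\dot u}+\frac a2\|u\|^2\Big)=t\|\dot u\|^2-t\ip{\nabla F(x)+\epsilon x}{u}.
\]
The function being differentiated is bounded, so $t\|\dot u\|^2$ is integrable. Thus the nonnegative function $W=t^2F(\bar x)+\frac12t^2\|\dot u\|^2$ satisfies $\int^{+\infty}W\,dt/t<+\infty$. Also
\[
\dot W=2tF(\bar x)-at\|\dot u\|^2+\Oh(\|\dot u\|)=\Oh(1/t).
\]
As a function of $\ln t$, $W$ is integrable and Lipschitz, so $W\to0$. The conclusions follow from \eqref{compare} and \eqref{coco}.
\end{proof}

If $A=0$, then $b=0$, $\lambda$ is constant and $F=f-\min f$. In that case the two theorems answer all of (Q1) and (Q2) positively, in agreement with \cite{ACR}.

\section{Failure of the improved rate for operators with non-closed range}\label{sec:gap}

In this section we prove the converse of Theorem \ref{th:closed}. Since $\int^{+\infty}tF(x(t))\,dt<+\infty$, the quantity $t^2F$ can stay away from zero only during short bursts, and these must dissipate almost no energy.

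The objective will consist of one-sided quadratic penalties, which we think of as walls. In each stage, one singular direction of $A$ pulls the trajectory to the origin. There a stiff wall deflects it into a new direction with a much smaller singular value, and this collision is the burst. At that moment a fixed fraction of the energy is held in the multiplier. A second, slightly tilted wall recovers this fraction, so that the process can be repeated indefinitely.

\subsection{Transfer of energy between two singular directions}

Define
\[
\chi(u)=\kappa u^{-\kappa}\int_0^u w^{\kappa-1}\cos w\,dw .
\]
The integral increases on $(0,\pi/2)$ and decreases on $(\pi/2,\pi)$. It is negative at $\pi$ because $\kappa>1$. So the first positive zero of $\chi$ is $u_0=\pi-\beta_0$ with $\beta_0\in(0,\pi/2)$.

For $0<\vartheta\le\frac1{10}$, consider the unit vectors
\[
\ee=(1,0),\qquad \nn=(\cos\vartheta,\sin\vartheta),\qquad \vv=(-\sin\vartheta,\cos\vartheta),\qquad \mm=\frac{\ee+\vv}{|\ee+\vv|}.
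\]
The entries of $\mm$ and $\nn$ are nonnegative, and $\ip\mm\ee=\ip\mm\vv\ge\frac12$. The reflection in the line $\mm^\perp$ maps $-\ee$ to $\vv$. With $y_-=\max\{-y,0\}$ and $M,K,\delta\ge0$, put
\[
\Phi(X)=\frac M2\big(\ip\mm X+\delta\big)_-^2+\frac K2\big(\ip\nn X+\delta\big)_-^2,\qquad X\in\R^2 .
\]
In this subsection primes denote $d/du$. We study the following model, with unknowns $X,Z\in\R^2$, $\Lambda\in\R$ and perturbations $p,p_0$:
\begin{equation}\label{model}
X'=\frac\kappa u(Z-X),\qquad Z'=-\Lambda\ee-\nabla\Phi(X)+p,\qquad \Lambda'=Z_1+p_0 .
\end{equation}
Since $\Phi$ is convex and $\Phi(0)=0=\min\Phi$, the computation \eqref{Hprime} gives
\begin{equation}\label{modelE}
\frac{d}{du}\Big(|Z|^2+\Lambda^2+\frac{2u}\kappa\Phi(X)\Big)^{1/2}\le|p|+|p_0|\qquad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem:slide}
Given $\vartheta$, there exist $K\ge1$ and $U>u_0$ with the following property. The solution of \eqref{model} with $M=\delta=0$, $p=0$, $p_0=0$ and
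\[
X(u_0)=0,\qquad Z(u_0)=(\cos\beta_0)\vv,\qquad\Lambda(u_0)=\sin\beta_0
\]
satisfies $\ip\mm Z>0$ and $X_1\ge-2\vartheta$ on $[u_0,U]$, and $Z_2(U)>1-2\vartheta^2$.
\end{lemma}

\begin{proof}
Let $\beta(u)=\beta_0-(u-u_0)\sin\vartheta$, and define $U$ by $\beta(U)=\min\{\vartheta,\beta_0/2\}$. The components $Y=\ip\nn X$, $N=\ip\nn Z$, $T=\ip\vv Z$ satisfy
\[
Y'=\frac\kappa u(N-Y),\quad N'=KY_--\Lambda\cos\vartheta,\quad T'=\Lambda\sin\vartheta,\quad \Lambda'=N\cos\vartheta-T\sin\vartheta .
\]
By \eqref{modelE}, $|\Lambda|\le1$ and $|\Lambda'|\le1$. Constants in this proof are independent of $K$. The function
\[
h=\frac12N^2+\frac u\kappa\Big(\frac K2Y_-^2+\Lambda Y\cos\vartheta\Big)
\]
vanishes at $u_0$, and on $[u_0,U]$
\[
h'=\Big(\frac1{2\kappa}-1\Big)KY_-^2+\Big(\Big(\frac1\kappa-1\Big)\Lambda+\frac u\kappa\Lambda'\Big)Y\cos\vartheta\le C|Y| .
\]
Consider the largest initial subinterval on which $\Lambda\ge\frac12\sin\beta(U)$. There
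\[
\frac K2Y_-^2+\Lambda Y\cos\vartheta\ge c_1|Y|-\frac2K,\qquad c_1=\frac12\sin\beta(U)\cos\vartheta>0 .
\]
Gronwall's inequality gives $N^2+|Y|=\Oh(1/K)$ on this subinterval. The equations for $T$ and $\Lambda$ then give
\[
Z=(\cos\beta)\vv+\Oh(K^{-1/2}),\qquad \Lambda=\sin\beta+\Oh(K^{-1/2}).
\]
For large $K$ the subinterval is therefore all of $[u_0,U]$, and there $\ip\mm Z>0$ and $Z_1\ge-2\vartheta$. Lemma \ref{lem:avg} gives $X_1\ge-2\vartheta$. The last claim follows from $\cos\beta(U)\cos\vartheta\ge1-\vartheta^2$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\vartheta,K,U$ be as in Lemma \ref{lem:slide}. There exists $\delta\in(0,\vartheta^2]$ with the following property. Let $M\ge1/\delta$, $0<u_-\le\delta$ and $u_+\ge4U$. Let $(X,Z,\Lambda)$ solve \eqref{model} on $[u_-,u_+]$, where $\int_{u_-}^{u_+}(|p|+|p_0|)\,du\le\delta$ and
\[
\eta:=Z_1(u_-)\in[\tfrac12,2],\qquad X_1(u_-)\in[\tfrac14,2],\qquad (|X_2|+|Z_2|+|\Lambda|)(u_-)\le\delta .
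\]
Then the following conclusions hold:
\begin{itemize}
\item[(i)] $uM(\ip\mm{X(u)}+\delta)_-^2\ge\frac\kappa{20}\cos^2\beta_0$ for some $u\in[u_-,u_+]$;
\item[(ii)] $X_1\ge-6\vartheta$ on $[u_-,u_+]$;
\item[(iii)] $Z_2(u_+)\ge\eta-5\vartheta^2$ and $X_2(u_+)\ge\frac14$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to consider an arbitrary sequence of such solutions with $\delta\to0$ and $\eta$ convergent, and to prove that the conclusions eventually hold. The symbol $o(1)$ refers to this sequence. By \eqref{modelE} and Lemma \ref{lem:avg}, $X$, $Z$ and $\Lambda$ are uniformly bounded. Put $y=\ip\mm X+\delta$. Where $y\ge0$, the term with $M$ is absent. On bounded subintervals of $[1,+\infty)$ where this is so, we may use continuous dependence with constants independent of $M$.

\emph{Step 1: free motion.} While $\nabla\Phi(X)=0$ and $u\le1$, we have
\[
Z=(\eta\cos u)\ee+o(1),\qquad \Lambda=\eta\sin u+o(1),\qquad X_2=o(1).
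\]
Since $\frac12\cos1>\frac14$, Lemma \ref{lem:avg} gives $X_1\ge\frac14$. So no wall is reached on $[u_-,1]$, and $X(1)=\eta\chi(1)\ee+o(1)$. The limiting solution continues as $\eta(\chi(u)\ee,(\cos u)\ee,\sin u)$ up to $u_0$, where $\ip\mm X$ vanishes with negative derivative. Hence the first zero $u_1$ of $y$ tends to $u_0$, and at $u_1$
\[
X=o(1),\qquad Z=-(\eta\cos\beta_0)\ee+o(1),\qquad\Lambda=\eta\sin\beta_0+o(1).
\]

\emph{Step 2: the collision.} Put $u=u_1+w/\sqrt M$, $Y=\sqrt M\,y$ and $N=\ip\mm Z$. On bounded $w$-intervals, $X$, $\Lambda$ and the component of $Z$ orthogonal to $\mm$ vary by $o(1)$. Up to terms that are $o(1)$ in $L^1$,
\[
\frac{dY}{dw}=\frac\kappa{u_0}N,\qquad\frac{dN}{dw}=Y_- ,
\]
with $Y(0)=0$ and $N(0)\le-\frac14\cos\beta_0+o(1)$. The limiting system conserves $N^2+\frac{u_0}\kappa Y_-^2$. It performs half a harmonic oscillation, of duration $\pi\sqrt{u_0/\kappa}$, which reverses the sign of $N$. At the midpoint, $u_0Y_-^2=\kappa N(0)^2\ge\frac\kappa{16}\cos^2\beta_0$. This proves (i).

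Fix $w>\pi\sqrt{u_0/\kappa}$, and let $u_2=u_0+o(1)$ be the corresponding time. At $u_2$,
\[
y>0,\qquad X=o(1),\qquad Z=(\eta\cos\beta_0)\vv+o(1),\qquad\Lambda=\eta\sin\beta_0+o(1).
\]

\emph{Step 3: sliding.} The system in Lemma \ref{lem:slide} is positively homogeneous. So on $[u_2,U]$, as long as $y>0$, our solution differs by $o(1)$ from $\eta$ times the solution of that lemma. In particular $\ip\mm Z>0$. The equation $y'=\frac\kappa u(\ip\mm Z+\delta-y)$ then prevents $y$ from vanishing. Consequently,
\[
X_1\ge-5\vartheta\ \text{ on }[u_-,U],\qquad Z_2(U)\ge\eta-4\vartheta^2 .
\]

\emph{Step 4: the remaining interval.} The entries of $-\nabla\Phi$ are nonnegative, so $Z_2'\ge-|p|$. Thus $Z_2,X_2\ge-2\delta$ throughout, and $Z_2\ge\eta-5\vartheta^2\ge0.45$ on $[U,u_+]$. Since $(U/u_+)^\kappa\le\frac14$, the averaging formula gives $X_2(u_+)\ge\frac34\cdot0.45-2\delta\ge\frac14$. This proves (iii).

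Finally, $\Phi(X(u_-))=0$, so \eqref{modelE} gives $|Z|\le\eta+2\delta\le\eta+2\vartheta^2$. On $[U,u_+]$ we obtain
\[
Z_1^2\le(\eta+2\vartheta^2)^2-(\eta-5\vartheta^2)^2\le28\vartheta^2 .
\]
Lemma \ref{lem:avg} now gives (ii).
\end{proof}

\subsection{Construction of the objective function}

\begin{theorem}\label{th:nonclosed}
Assume \eqref{fast}, and let $A$ be any bounded operator whose range is not closed. Take $b=0$. There exist a convex function $f$ with Lipschitz gradient, for which $(0,0)\in\Omega$, and a trajectory of \eqref{sys} such that
\[
\limsup_{t\to+\infty}t^2F(x(t))>0,\qquad \limsup_{t\to+\infty}t\|\nabla f(x(t))-\nabla f(0)\|>0 ,
\]
and $x(t)$ does not converge strongly.
\end{theorem}

\begin{proof}
\emph{Step 1: parameters.} Let $\vartheta_1=\frac1{10}$. Given $\vartheta_n$, take $K_n,U_n,\delta_n$ from Lemmas \ref{lem:slide} and \ref{lem:transfer}, and put
\[
\vartheta_{n+1}=\delta_n/20,\qquad U_n^+=\max\{4U_n,\,12a/\delta_n\}.
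\]
Then $(\delta_n)$ decreases and $5\sum_n\vartheta_n^2<\frac12$. Let $\gamma\in(0,\frac1{12}]$ be a sufficiently small constant depending only on $\alpha$ and $\rho$. The constants in all $\Oh$-terms of this proof also depend only on $\alpha$ and $\rho$, and not on $\gamma$.

Choose $s_0\ge\max\{1,t_0^2/(2\sqrt a)\}$ with $\int_{s_0}^{+\infty}\epsilon\,ds\le\gamma\delta_2$. The spectrum of $|A|$ contains arbitrarily small positive numbers. So we can choose such numbers $\sigma_1,\sigma_2,\dots$ successively, in such a way that $s_n=U_n^+/\sigma_n\ge1$ satisfies
\begin{equation}\label{small}
\sigma_n\big(K_n+U_n^++s_{n-1}+\ln s_n\big)+\int_{s_n}^{+\infty}\epsilon\,ds\le\gamma\delta_{n+2}.
\end{equation}
In particular $\sigma_{n+1}\le\sigma_n/4$ and $s_n\uparrow+\infty$. The intervals $(\sigma_n-\sigma_n^2,\sigma_n+\sigma_n^2)$ are disjoint. Choose a unit vector $e_n$ in the spectral subspace of $|A|$ for the $n$-th interval, and put $\hat e_n=Ve_n$. Both sequences are orthonormal, and
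\begin{equation}\label{approx}
\|Ae_n-\sigma_n\hat e_n\|\le\sigma_n^2,\qquad\|A^*\hat e_n-\sigma_ne_n\|\le\sigma_n^2 .
\end{equation}
Write $x_n=\ip x{e_n}$, $z_n=\ip z{e_n}$ and $\ell_n=\ip\ell{\hat e_n}$.

\emph{Step 2: the objective.} Let $\Phi_n$ be the function $\Phi$ with parameters $\vartheta_n,K_n,\delta_n$ and $M=1/\sigma_n$. Define
\[
f=\sum_{n\ge1}f_n,\qquad f_n(x)=\sqrt a\,\sigma_n\Phi_n(x_n,x_{n+1}).
\]
Each $f_n$ is convex and nonnegative, and vanishes at $0$. Its gradient is $2\sqrt a$-Lipschitz, because $\sigma_nK_n\le1$. Each coordinate occurs in at most two terms. Hence $f$ is finite and convex, $\nabla f$ is $4\sqrt a$-Lipschitz, and $(0,0)\in\Omega$. Since the wall normals are unit vectors with nonnegative entries,
\begin{equation}\label{inactive}
x_j\ge-\delta_j/3\ \text{ and }\ x_{j+1}\ge-\delta_j/3\quad\Longrightarrow\quad f_j(x)=0,\ \ \nabla f_j(x)=0 .
\end{equation}
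Consider the trajectory with $x(s_0)=z(s_0)=e_1$ and $\ell(s_0)=0$. Since $f(e_1)=0$, \eqref{small} shows that it satisfies the hypotheses of Lemma \ref{lem:bounds}.

\emph{Step 3: induction.} We prove for all $n\ge1$ the statement
\begin{itemize}
\item[$(P_n)$] $\nabla f(x)=\nabla f_k(x)$ on $[s_{k-1},s_k]$ for $1\le k<n$, and
$x_n(s_{n-1})\ge\frac14$, \ $z_n(s_{n-1})\ge1-5\sum_{k<n}\vartheta_k^2$.
\end{itemize}
The statement $(P_1)$ is clear. Assume $(P_n)$. Continue the trajectory over $[s_{n-1},s_n]$ by solving \eqref{syss} with $f_n$ in place of $f$. We will verify that all other terms of $f$ are inactive along this continuation. By uniqueness it is then the true trajectory.

Since $f_n\le f$, the energy does not increase at the switch, so the bounds of Lemma \ref{lem:bounds} hold on $[s_0,s_n]$. By these bounds and \eqref{approx}, on $[s_{k-1},s_k]$ with $k\le n$ we have, for every $j$,
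\begin{equation}\label{coord}
z_j'=-\sigma_j\ell_j-\frac{\ip{\nabla f_k(x)}{e_j}+\epsilon x_j}{\sqrt a}+\Oh\Big(\sigma_j^2+\frac{\sigma_j}s\Big),\qquad
\ell_j'=\sigma_jz_j+\Oh(\sigma_j^2).
\end{equation}
We also have $|x_j|\le 2a/(\sigma_js)+2\sigma_j$, and hence
\begin{equation}\label{old}
|x_j|\le\delta_j/3\qquad\text{for } s_j\le s\le s_n .
\end{equation}
For $j\ge2$ and $s\le\min\{s_{j-2},s_n\}$, the term $\ip{\nabla f_k(x)}{e_j}$ vanishes, so $|z_j'|\le\Oh(\sigma_j)+\epsilon|x_j|$. These coordinates start from zero, $\sup|x_j|\le\sup|z_j|$, and $\int_{s_0}^{+\infty}\epsilon\,ds\le\frac14$. Therefore
\begin{equation}\label{new}
|x_j|+|z_j|=\Oh(\sigma_js_{j-1})=\Oh(\gamma\delta_j)\qquad\text{for } j\ge2,\ \ s_0\le s\le\min\{s_{j-2},s_n\}.
\end{equation}

On $[s_{n-1},s_n]$ put $u=\sigma_ns$, $X=(x_n,x_{n+1})$, $Z=(z_n,z_{n+1})$ and $\Lambda=\ell_n$. By \eqref{coord}, these functions solve \eqref{model} with $\Phi=\Phi_n$, $u_-=\sigma_ns_{n-1}$ and $u_+=U_n^+$. By \eqref{small},
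\begin{equation}\label{pert}
\int_{u_-}^{u_+}(|p|+|p_0|)\,du=\Oh\Big(\sigma_nU_n^++\sigma_n\ln s_n+\sigma_{n+1}s_n+\int_{s_{n-1}}^{+\infty}\epsilon\,ds\Big)=\Oh(\gamma\delta_{n+1}).
\end{equation}
Moreover $\ell_n(s_{n-1})=\Oh(\sigma_ns_{n-1})=\Oh(\gamma\delta_n)$. Together with $(P_n)$ and \eqref{new}, this verifies the hypotheses of Lemma \ref{lem:transfer} when $\gamma$ is small.

We now check \eqref{inactive} on $[s_{n-1},s_n]$ for $j\ne n$. For $j<n$ it follows from \eqref{old} and from $x_n\ge-6\vartheta_n\ge-\delta_{n-1}/3$. Next, $Z_2'\ge-|p|$, so \eqref{new} and \eqref{pert} give $z_{n+1},x_{n+1}\ge-\Oh(\gamma\delta_{n+1})$. With \eqref{new}, this yields $x_j\ge-\delta_j/3$ for all $j>n$ when $\gamma$ is small. So the terms with $j>n$ are inactive too. Lemma \ref{lem:transfer}(iii) completes the proof of $(P_{n+1})$.

\emph{Step 4: conclusion.} Let $y=\ip\mm X+\delta_n$ in the $n$-th stage. Since $uM=s$, Lemma \ref{lem:transfer}(i) gives a time in $[s_{n-1},s_n]$ at which $s\,y_-^2\ge\frac\kappa{20}\cos^2\beta_0$. At that time $F(x)\ge f_n(x)\ge\frac{\sqrt a}2y_-^2$. Also $\|\nabla f(x)\|\ge\sqrt a\,y_-$, because $\ip\mm\nn\ge0$. This proves the two lower bounds. Finally, $\ip{x(s_n)}{e_{n+1}}\ge\frac14$ for every $n$, which rules out strong convergence.
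\end{proof}

\begin{remark}
Moving a trajectory through infinitely many orthogonal directions with summable losses is the classical way to defeat strong convergence; see Baillon \cite{Ba}, Hundal \cite{Hu}, and, for accelerated methods, \cite{FW}. The convergence of a stiff penalty to an elastic impact is also classical \cite{PS}. Without constraints, these devices cannot produce recurrent bursts of $t^2F$ when $\alpha>3$, by \cite{May}. Here the multiplier supplies the kinetic energy for each collision, and Lemma \ref{lem:slide} recovers what is left in it.
\end{remark}

\section{Persistent oscillation of the dual trajectory}\label{sec:dual}

\subsection{Arbitrary nonzero operators}

For $f=0$ and $\rho=\epsilon=0$, the pair $(z-x^*,\ell)$ evolves by a unitary group. If the spectrum of $|A|$ is absolutely continuous, then $\lambda$ converges weakly by the Riemann--Lebesgue lemma. One might therefore expect (Q2) to have a positive answer for such operators. However, a quadratic objective can refocus the oscillation infinitely often.

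\begin{theorem}\label{th:echo}
Assume \eqref{fast}, let $A\ne0$, and take $b=0$. There exist a continuous convex quadratic function $f$ with $\Omega\neq\emptyset$ and a trajectory of \eqref{sys} along which $\lambda(t)$ does not converge weakly, and neither $\|Ax(t)\|$ nor $f(x(t))-f(x^*)$ is $o(1/t^2)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the objective.} Put $\tau_j=\exp(j!)$ and $k_0=\kappa\rho\|A\|/(2\sqrt a)$. For $\sigma\in[0,\|A\|]$ and $j\ge1$, let $k_j(\sigma)$ be the least number not below $k_{j-1}(\sigma)$ such that
\[
\sigma\tau_j+k_j(\sigma)\,j!\equiv j\pi/2\pmod{2\pi}.
\]
Then $0\le k_j-k_{j-1}<2\pi/j!$. So $k=\lim k_j$ is a bounded Borel function, and $(k-k_j)\,j!\to0$. The phase $\varphi(s,\sigma)=\sigma s+k(\sigma)\ln s$ therefore satisfies
\begin{equation}\label{phase}
\exp(i\varphi(\tau_j,\sigma))-i^j\to0\qquad\text{for every }\sigma .
\end{equation}
Put $h(\sigma)=2\sqrt a\,\sigma k(\sigma)/\kappa\ge\rho\sigma^2$, and $f_0(x)=\frac12\ip{h(|A|)x}{x}-\frac\rho2\|Ax\|^2$. This function is convex and nonnegative. For it, $(0,0)\in\Omega$ and $F(x)=\frac12\ip{h(|A|)x}x$.

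\emph{Step 2: one frequency.} For $\sigma\in I=[\|A\|/2,\|A\|]$, consider \eqref{syss} on the real line with $A=\sigma$ and $F(x)=\frac12h(\sigma)x^2$. Start from $(x,z,\ell)=(0,1,0)$ at a large time $s_0$. By Lemma \ref{lem:bounds}, the solution is bounded and $x=\Oh(1/s)$, uniformly in $\sigma\in I$ and $s_0$. The identity in \eqref{Hprime} gives $|\Hh'|\le C(s^{-2}+\epsilon)$. Fix $s_0$ so large that $\lim\Hh\ge\frac14$ for all $\sigma\in I$.

By \eqref{mu} and Lemma \ref{lem:mu}, $x=\frac{\kappa}{\sigma s}\ell+\Oh(s^{-1-\nu})$ for some $\nu>0$. Hence $w=z+i\ell$ and $W=\exp(-i\varphi)w$ satisfy, up to integrable terms,
\[
w'=i\sigma w-\frac{2k}s\ell=i\varphi'w-\frac{ik}s\overline w,\qquad
W'=-ik\exp(-2i\sigma s)\,s^{-1-2ik}\,\overline W .
\]
The factor $s^{-1-2ik}\overline W$ tends to zero and has an integrable derivative. Integration by parts shows that $W$ has a limit $W_\infty(\sigma)$. Since $sF(x)\to0$, we have $|W_\infty|^2=2\lim\Hh\ge\frac12$. By \eqref{phase},
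\begin{equation}\label{refocus}
\ell(\tau_j,\sigma)-\operatorname{Im}\big(i^jW_\infty(\sigma)\big)\to0 .
\end{equation}

\emph{Step 3: superposition.} Take a unit vector $e$ in the spectral subspace of $|A|$ for $I$. The functional calculus gives a solution
\[
x(s,|A|)e,\qquad z(s,|A|)e,\qquad V\ell(s,|A|)e
\]
of \eqref{syss} with objective $f_0$. By \eqref{refocus} and dominated convergence, its dual component has the strong cluster points $\pm V(\operatorname{Re}W_\infty)(|A|)e$ and $\pm V(\operatorname{Im}W_\infty)(|A|)e$. These are not all zero. So $\lambda$ has two strong cluster points $\pm\bar\lambda\ne0$, and does not converge weakly.

Here $\lambda(t)\perp\ker A^*=D$, so $\mu\rightharpoonup0$ by Theorem \ref{th:weak}. Thus $t^2Ax=a(\lambda-\mu)\rightharpoonup a\bar\lambda$ along a sequence $t_j\to+\infty$. Finally, let $f(x)=f_0(x)+\ip{\bar\lambda}{Ax}$. Then $(x,\lambda-\bar\lambda)$ is a trajectory for $f$, the pair $(0,-\bar\lambda)$ is a primal-dual solution, and $\liminf_j t_j^2\big(f(x(t_j))-f(0)\big)\ge a\|\bar\lambda\|^2$.
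\end{proof}

\subsection{Almost every trajectory in finite dimension}

We now show that in finite dimension no special objective is needed. For symmetric matrices $G$ and $H$, with $G$ positive definite, and for $\phi=(\zeta,\xi)$, write
\[
J\phi=\Big(-G\xi,\ \frac\zeta a\Big),\qquad B_H\phi=(-a\zeta,\ a\xi+H\zeta),\qquad E(\phi)=\ip{G^{-1}\zeta}\zeta+a\|\xi\|^2 .
\]

\begin{lemma}\label{lem:neutral}
Let $H(t)$ be symmetric, with $H$ and $\dot H$ bounded. Suppose that
\[
\big\|\dot\phi-tJ\phi-t^{-1}B_{H(t)}\phi\big\|\le C_0t^{-2}\|\phi\|+\beta(t),\qquad\beta\in L^1([t_0,+\infty)).
\]
Then $E(\phi(t))$ has a finite limit. If this limit is zero, then $\|\phi(t)\|=\Oh\big(\int_t^{+\infty}\beta\big)$.
\end{lemma}

\begin{proof}
The field $J\phi$ conserves $E$. The derivative of $E$ along $B_H\phi$ is
\[
-2a\ip{G^{-1}\zeta}\zeta+2a^2\|\xi\|^2+2a\ip{H\zeta}\xi .
\]
This is the negative of the derivative along $J\phi$ of $E_1=2a^2\ip{G^{-1}\zeta}\xi-a^2\ip{H\xi}\xi$. Put $\widehat E=E+t^{-2}E_1$, so that $\widehat E=(1+\Oh(t^{-2}))E$. The terms of order $1/t$ in its derivative cancel. For almost all large $t$ we obtain
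\[
\Big|\frac d{dt}\widehat E^{1/2}\Big|\le C\big(t^{-2}\widehat E^{1/2}+\beta\big).
\]
By Gronwall's inequality $\widehat E^{1/2}$ is bounded, so its derivative is integrable and it converges. If the limit is zero, Gronwall's inequality applied backward from $+\infty$ gives the stated bound.
\end{proof}

\begin{theorem}\label{th:generic}
Let $\X=\R^d$, $\Y=\R^m$ and $A\ne0$. Let $f$ be of class $\mathcal C^\infty$, and let $\epsilon(t)=c/t^r$ with $c\ge0$, $r>0$, $r\ne2$. For a trajectory of \eqref{sys}, let $\lambda^*$ be the projection of $\lambda(t_0)$ onto $D$. The following conclusions hold.
\begin{itemize}
\item[(i)] Along every trajectory, $\lambda$ is bounded, $\mu\to\lambda^*$ and $\|Ax(t)-b\|=\Oh(1/t^2)$. Moreover, there is $\Gamma\ge0$ such that
\[
\lim_{T\to+\infty}\int_T^{T+1}\|\lambda(t)-\lambda^*\|^2dt=\Gamma,\qquad
\lim_{T\to+\infty}\int_T^{T+1}t^4\|Ax(t)-b\|^2dt=a^2\Gamma .
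\]
\item[(ii)] For Lebesgue almost every $(x(t_0),\dot x(t_0),\lambda(t_0))$ we have $\Gamma>0$. For these data $\lambda(t)$ does not converge, and $\|Ax(t)-b\|$ is not $o(1/t^2)$.
\item[(iii)] Suppose also that \eqref{fast} holds, that $\nabla f(x^*)\ne0$, and that the nonzero singular values of $A$, listed with multiplicity, are rationally independent. Then, for almost every initial condition,
\[
0<\limsup_{t\to+\infty}t^2|f(x(t))-f(x^*)|<+\infty .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The component of $\lambda$ in $\ker A^*$ is constant and does not affect the other variables. So we may assume that $A$ is surjective. By Lemma \ref{lem:ZHF}, $\mathcal E$ is bounded if $c=0$ or $r>2$, and $\mathcal E=\Oh(t^{2-r})$ otherwise. Put $g=\nabla F(x)+\epsilon x$. In both cases there is $\nu\in(0,1]$ such that
\begin{equation}\label{apriori}
x=\Oh(1),\qquad\|\dot x\|+\|g\|=\Oh(t^{-\nu}),\qquad\|\lambda\|+\|\mu\|=\Oh(t).
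\end{equation}
Lemma \ref{lem:mu} gives $\mu\to\lambda^*$.

\emph{Step 1: fast and slow variables.} Let $G=AA^*$ and $R=A^*G^{-1}$, and let $P=\mathrm{Id}-RA$ be the projection onto $\ker A$. Define
\[
w=P\dot x,\qquad\zeta=tA\dot x,\qquad\xi=\lambda-\lambda^*+R^*g,\qquad\phi=(\zeta,\xi).
\]
The dual equation reads $\dot\lambda=\frac at(\lambda-\mu)+\frac ta\zeta$. Direct differentiation gives
\begin{gather}
\dot x=w+\frac1tR\zeta,\qquad\dot w=-\frac\alpha tw-Pg,\qquad\dot\mu=\frac{a-2}t(\xi+\lambda^*-R^*g-\mu),\label{slow}\\
\dot\phi=tJ\phi+\frac1tB_H\phi+q,\label{fastvar}
\end{gather}
where $H=R^*(\nabla^2F(x)+\epsilon\,\mathrm{Id})R$ is symmetric and
\[
q=\Big(0,\ \frac at(\lambda^*-\mu-R^*g)+R^*(\nabla^2F(x)+\epsilon\,\mathrm{Id})w+\dot\epsilon R^*x\Big).
\]

\emph{Step 2: proof of (i).} By \eqref{apriori}, the functions $H$, $\dot H$, $\dot\mu$ and $q$ are bounded along the trajectory, and $\dot w$ and $\dot q$ are $\Oh(t^{-\nu})$. Hence $\phi+t^{-1}J^{-1}q$ satisfies the hypothesis of Lemma \ref{lem:neutral} with $\beta=\Oh(t^{-1-\nu})$. So $E(\phi)$ has a finite limit $E_\infty$. In particular $\lambda$ is bounded, and
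\begin{equation}\label{xi}
\lambda-\lambda^*=\xi+o(1),\qquad t^2(Ax-b)=a(\lambda-\mu)=a\xi+o(1).
\end{equation}
From \eqref{fastvar},
\[
\frac d{dt}\Big(\frac1t\ip{G^{-1}\zeta}\xi\Big)=\frac{E(\phi)}a-2\|\xi\|^2+\Oh(1/t).
\]
Integrating over $[T,T+1]$ proves (i), with $\Gamma=E_\infty/(2a)$.

\emph{Step 3: decaying oscillations lie in a very thin set.} Let $\Pi$ be the identity of $\R^m$. Under the hypotheses of (iii), we also allow $\Pi$ to be the orthogonal projection onto an eigenline of $G$. Put $\phi^1=(\Pi\zeta,\Pi\xi)$ and $\phi^2=\phi-\phi^1$. We claim that
\begin{equation}\label{claim}
\text{the initial data for which }\phi^1(t)\to0\text{ form a Lebesgue null set.}
\end{equation}

Let $y=(x,w,\mu,\phi^2)$. Denote by $\mathcal S$ the class of maps of $(t,y)$ that are polynomial in $\phi^2$ and whose coefficients are smooth in $(t,x,w,\mu)$, with each partial derivative (of order zero or more) bounded for $t\ge t_0$ and $(x,w,\mu)$ in any bounded set. Equations \eqref{slow} and \eqref{fastvar} take the form
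\[
\dot y=t\,(0,0,0,J\phi^2)+p(t,y)+\frac1tQ(t,y)\phi^1,\qquad
\dot\phi^1=tJ\phi^1+\frac1tB_{\Pi H\Pi}\,\phi^1+q_0(t,y),
\]
with $p,Q,H,q_0\in\mathcal S$.

For maps $\psi$ with values in $(\ran\Pi)^2$, put $\mathcal D\psi=J\psi-(D_{\phi^2}\psi)J\phi^2$. If $\Pi$ is the identity, then $\mathcal D=J$. Otherwise $\mathcal D$ acts with constant coefficients on the polynomials in $\phi^2$ of each degree. Its eigenvalues there have the form
\[
\frac i{\sqrt a}\Big(\pm\sigma-\sum_jn_j\sigma_j\Big),\qquad n_j\in\mathbb Z,
\]
where $\sigma$ is the singular value selected by $\Pi$ and the $\sigma_j$ are the others. These numbers are nonzero. In both cases $\mathcal D$ is invertible on $\mathcal S$.

Starting from $\psi_0=0$, define recursively
\[
q_N=t\mathcal D\psi_N+\frac1tB_{\Pi H\Pi}\psi_N+q_0-\partial_t\psi_N-D_y\psi_N\Big(p+\frac1tQ\psi_N\Big),\qquad
\psi_{N+1}=\psi_N-\frac1t\mathcal D^{-1}q_N .
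\]
Then $\psi_N\in t^{-1}\mathcal S$ and $q_N\in t^{-N}\mathcal S$ for all $N$. Indeed, if this holds for $N$, the increment $\psi_{N+1}-\psi_N$ lies in $t^{-N-1}\mathcal S$, and its image under $t\mathcal D$ cancels $q_N$. Each remaining term of $q_{N+1}$ is the product of an element of $\mathcal S$ with this increment or one of its derivatives.

Along any trajectory, $\phi_N=\phi^1-\psi_N(t,y)$ satisfies
\[
\dot\phi_N=tJ\phi_N+\frac1tB_{\Pi H\Pi}\,\phi_N-\frac1t(D_y\psi_N)Q\phi_N+q_N .
\]
By Step 2, $y$ is bounded. So Lemma \ref{lem:neutral} applies on $(\ran\Pi)^2$ with $\beta=\Oh(t^{-N})$. If $\phi^1\to0$, then $\phi_N\to0$, and therefore
\begin{equation}\label{thin}
\|\phi_N(t)\|=\Oh(t^{1-N})\qquad\text{for every }N\ge2 .
\end{equation}

\emph{Step 4: comparison of volumes.} Fix an integer $N>\alpha d+1$. For $k\in\mathbb N$, let $\mathcal Z_k$ be the closed set of initial data such that
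\[
\|y(t)\|+\|\dot x(t)\|+\|\lambda(t)\|+t^{N-1}\|\phi_N(t)\|\le k\qquad\text{for all }t\ge t_0 .
\]
By \eqref{thin}, the set in \eqref{claim} is contained in $\bigcup_k\mathcal Z_k$. Let $\mathcal Z_k(t)$ be the image of $\mathcal Z_k$ under the flow, in the coordinates $(x,\dot x,\lambda)$. The vector field of \eqref{sys} has divergence $-\alpha d/t$ in these coordinates. Liouville's formula gives
\[
\operatorname{vol}\mathcal Z_k(t)=(t_0/t)^{\alpha d}\operatorname{vol}\mathcal Z_k .
\]
Consider two points of $\mathcal Z_k(t)$ with the same $x$, $\dot x$ and $(\mathrm{Id}-\Pi)\lambda$, whose multipliers differ by $\Delta$. They have the same $w$, $\zeta$ and $\phi^2$, and their values of $\xi$ and of $\mu$ differ by $\Delta$. Since $\psi_N\in t^{-1}\mathcal S$,
\[
\|\Delta\|\le2kt^{1-N}+C_kt^{-1}\|\Delta\| .
\]
Thus $\|\Delta\|\le4kt^{1-N}$ for large $t$. The sets $\mathcal Z_k(t)$ are uniformly bounded, so Fubini's theorem gives $\operatorname{vol}\mathcal Z_k(t)=\Oh(t^{1-N})$. Letting $t\to+\infty$, we obtain $\operatorname{vol}\mathcal Z_k=0$. This proves \eqref{claim}.

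\emph{Step 5: proof of (ii) and (iii).} With $\Pi$ the identity, \eqref{claim} says that $\Gamma>0$ almost everywhere. If $\lambda$ converged, its limit would be that of its average $\mu$, namely $\lambda^*$, and $\Gamma$ would vanish. This proves (ii).

Under the hypotheses of (iii) we have $\lambda^*\ne0$. Theorem \ref{th:closed} and \eqref{xi} give
\[
t^2\big(f(x)-f(x^*)\big)=-a\ip{\lambda^*}\xi+o(1).
\]
Choose an eigenline of $G$ with $\Pi\lambda^*\neq0$, and suppose that $\ip{\lambda^*}\xi\to0$. In the time $\tau=t^2/2$, equation \eqref{fastvar} reads $d\phi/d\tau=J\phi+o(1)$. So the set of cluster points of $\phi$ is invariant under $\exp(\tau J)$. Along each orbit in this set, $\ip{\lambda^*}\xi$ vanishes identically. It is also a sum of sinusoids with distinct frequencies, one for each eigenline of $G$. Hence $\phi^1=0$ at every cluster point, that is, $\phi^1\to0$. By \eqref{claim} this happens only on a null set.
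\end{proof}

\begin{remark}
The recursion in Step 3 is the standard iterative improvement of a slow manifold; see MacKay \cite{Mac}. Combining it with Liouville's formula avoids any estimate on the sensitivity of the slow variables to the initial data. This is why no nondegeneracy of $f$ near $S$ is needed.
\end{remark}

\begin{remark}
For $0<r<2$ and $\rho>0$, the gap estimate in \cite[Theorem 3.5]{ZHF} gives $\|Ax(t)-b\|=\Oh(t^{-r/2})$. Theorem \ref{th:generic} shows that for smooth finite-dimensional problems the true order is $t^{-2}$, whatever $r$ is. The value $r=2$ is excluded only because Lemma \ref{lem:ZHF} does not then bound $x$. For $r=2$ the proof shows that (i) holds whenever $x$ is bounded, and that the data with bounded $x$ and $\Gamma=0$ form a null set. We do not know whether (ii) remains true when $\nabla f$ is merely Lipschitz.
\end{remark}

\begin{remark}
For $\theta=1/a$, the substitution $\widetilde\lambda=\sqrt a(\lambda+\frac ta\dot\lambda)$ turns (PD-AVD) into \eqref{sys} with $\epsilon=0$ and with $(A,b,\rho)$ replaced by $(A/\sqrt a,b/\sqrt a,a\rho)$. Hence our statements about $x(t)$, the gap, the feasibility violation and the objective residual also hold for (PD-AVD) at this endpoint of its parameter range.
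\end{remark}

\section{Examples}\label{sec:ex}

\subsection{A solution in closed form}

Take $\X=\Y=\R$, $A=1$, $b=0$, $f=0$, $\rho=\epsilon=0$ and $\alpha=5$. With $s=t^2/4$, one solution of \eqref{sys} and its corrected multiplier are
\[
x=\frac{2(s\sin s+\cos s)}{s^2},\qquad\lambda=2\sin s,\qquad\mu=-\frac{2\cos s}s .
\]
The multiplier oscillates with constant amplitude, the feasibility violation has exact order $1/t^2$, and the corrected multiplier converges. Theorem \ref{th:generic} shows that this picture persists for almost every initial condition after adding any $\mathcal C^\infty$ convex objective, even a strongly convex one, and any penalty $\rho>0$.

\subsection{Quadratic programming problems}

The test problems in \cite[Section 5]{ZHF} have quadratic objectives and use $\epsilon(t)=c/t^r$ with $r\neq2$, so Theorem \ref{th:generic}(i) and (ii) apply to them. In the second problem, $A$ is a Gaussian matrix, the objective is a random positive definite quadratic, and $r>2$. With probability one, the singular values of $A$ are rationally independent and the unconstrained minimizer is infeasible. Thus part (iii) applies as well. For almost every starting point, neither the objective error nor the feasibility violation measured there is $o(1/t^2)$. The optimal multiplier is recovered as the limit of $\mu(t)$, which is computed directly from $\lambda(t)$ and the residual $Ax(t)-b$.

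\end{document}
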